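# Sharp Dimension-Free Error Bounds and Minimax Rates for Graph-to-Sequence Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential recommender can ignore a graph model, fuse with its embeddings, or distill its predictions. The main theorem of FROGS (Anonymous, 2027) bounds the errors of these three schemes for $N$ users, $M$ items and dimension $d$. Its noise terms carry a factor $C\sqrt{d+\log(NM/\delta)}$, and its lower bound for fusion decays exponentially in the inverse temperature. We replace the first factor by $\sqrt{2\log(2/\delta)}$ and remove the exponential loss, with optimal leading constants in both cases. For Gaussian noise below the temperature, we determine the expected errors on every instance up to absolute constants. This gives a distillability criterion for the actual errors. Finally, we construct a selective distillation target that is minimax optimal, up to an absolute constant, for every profile of teacher biases. It need not know the profile, and it can beat all three schemes by a factor of order $\sqrt\kappa$, where $\kappa$ is the effective neighborhood size.

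## 1 Introduction

Sequential recommendation predicts a user's next item from that user's history. Short histories make the prediction noisy. A graph model reduces the noise by pooling neighboring users, at the price of a bias when the neighbors have different tastes.

FROGS (Anonymous, 2027) studies this trade-off for direct fusion and for knowledge distillation (KD; Hinton et al., 2015). Let $\tau$ be the temperature, $b$ the average teacher bias, and $\Delta_{\rm align}$ the mismatch between the embedding spaces. Let $\sigma_S,\sigma_G,\sigma_w$ be the sequential, graph and fused noise scales, and put $\Lambda_\delta=\sqrt{d+\log(NM/\delta)}$. Theorem 1 of that paper assumes $\Delta_{\rm align}\ge 2C(\sigma_S+\sigma_G)\Lambda_\delta$ and states that, with probability at least $1-3\delta$,

$$\mathcal E_S\le \frac{2C\Lambda_\delta\sigma_S}{\tau},\qquad \mathcal E_{\rm KD}\le\frac C\tau(b+\sigma_G\Lambda_\delta)+\varepsilon_{\rm opt},$$

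$$\frac{c\eta w}{\tau d}e^{-2R_{\max}/\tau}\Delta_{\rm align}-\frac{C\sigma_S\Lambda_\delta}{\tau}\le\mathcal E_{\rm fuse}\le\frac C\tau(w\Delta_{\rm align}+\sigma_w\Lambda_\delta).$$

Here $w$ is the fusion weight, $\eta$ is a covariance constant, and $R_{\max}$ bounds the range of the score change caused by fusion.

Three questions remain. Are the factors $\Lambda_\delta$ and $e^{-2R_{\max}/\tau}$ necessary? When does distillation lower the error itself, as opposed to its upper bound? Can another predictor do better than all three schemes?

**Our contributions.** Theorem 1 removes both factors. Its main ingredient is an exponential moment inequality for softmax, which shows that the average prediction error obeys the same tail bound as a single score, under arbitrary dependence. Theorem 2 gives matching upper and lower bounds on each Gaussian instance. Theorem 3 identifies the minimax rate for every bias profile and attains it by a rule that needs one sort. We also give instances on which the FROGS criterion favors distillation although distillation raises the error by a factor of order $\Lambda_\delta$.

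## 2 Related Work

**Theory of Knowledge Distillation.** Menon et al. (2021) explain soft targets through a bias–variance trade-off. Recent work treats optimal mixing weights in ridge regression (Dang et al., 2026), the propagation of teacher bias (Yamamoto & Wainwright, 2026), and optimization speed (Xie et al., 2026). Our model and the three baseline schemes come from FROGS. We know of no sharper analysis of that model.

**Perturbation of Softmax.** Sharp deterministic bounds are due to Cohen & Fausti (2024) in the Hilbert metric, Nair (2025) in $\ell_p$ norms, and Emadi (2026) for the Jacobian. Applied to random scores, they need a norm of the whole error vector, which grows with $M$. For random log-likelihoods, Lie et al. (2018) bound the mean square Hellinger error by moments of the perturbation. Our upper bounds in expectation are in that spirit and follow from a standard Pinsker–Jensen calculation. The tail bound with its optimal constant needs Lemma 1, which to our knowledge is new. Lemma 3 uses the self-concordance argument of Bach (2010).

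**Adaptation to Unknown Bias.** The work closest to Theorem 3 is that of Duan & Wang (2023). They pool tasks that lie near a common center, apart from a fraction of outliers, and match their lower bound for squared error up to a logarithmic factor. Chakraborty & Maity (2026) study the cost of adaptation with several sources. We treat softmax predictions and arbitrary bias profiles, and our bounds have no logarithmic gap. The penalty is adapted from Birgé & Massart (2001) and Abramovich et al. (2006). The lower bound uses a multiscale form of the independent-blocks prior (Johnstone, 2019).

## 3 Model and Selective Distillation

Users $i\in[N]$ and items $j\in[M]$ have true embeddings $u_i^*,v_j^*\in\mathbb R^d$, with $\|v_j^*\|_2=1$. The true scores are $s_{ij}^*=\langle v_j^*,u_i^*\rangle$. Write

$$\pi(u)=\operatorname{softmax}\big((\langle v_j^*,u\rangle/\tau)_j\big),\qquad p_i^*=\pi(u_i^*).$$

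Sections 3.1 and 3.2 recall the FROGS model.

### 3.1 Graph-based Teacher and Sequential Student

The sequential model has scores $\hat s_{ij}^S=\langle\hat v_j^S,\hat u_i^S\rangle$. The teacher has user embeddings $\hat u_i^G$ and scores $\hat s_{ij}^G$. Scores $\hat s_i^X$ give the prediction $\hat p_i^X=\operatorname{softmax}(\hat s_i^X/\tau)$.

The graph is a fixed stochastic matrix $(w_{ii'})$ with $\sum_{i'}w_{ii'}^2=1/\kappa$ in every row, so $1\le\kappa\le N$. Put

$$m_i^G=\sum_{i'}w_{ii'}u_{i'}^*,\qquad b_i=\|m_i^G-u_i^*\|_2,\qquad b=\frac1N\sum_ib_i.$$

The distilled student $\hat p^{\rm KD}$ has matching residual $\varepsilon_{\rm opt}=\frac1N\sum_i\|\hat p_i^{\rm KD}-\hat p_i^G\|_1$.

### 3.2 Representation Conflict

Let $Q^*$ be an optimal orthogonal alignment. Put $r_i=u_i^*-Q^*\mathbb E\hat u_i^G$ and $\Delta_{\rm align}=\frac1N\sum_i\|r_i\|_2$. Fusion with a fixed weight $w\in(0,1]$ uses the scores

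$$\hat s_{ij}^{\rm fuse}=\langle\hat v_j^S,(1-w)\hat u_i^S+wQ^*\hat u_i^G\rangle.$$

### 3.3 Selective Distillation Target

We let some users keep their sequential predictions. Given the sequential noise scale $\sigma_S$, define

$$D_i=\|\hat p_i^S-\hat p_i^G\|_1,\qquad t_k=\frac{\sigma_S}{\tau}\sqrt{2\log\frac{17N}{k}},\qquad \operatorname{pen}(k)=kt_k,\quad\operatorname{pen}(0)=0.$$

Choose

$$\hat I\in\arg\min_{I\subseteq[N]}\Big\{\sum_{i\notin I}D_i+2\operatorname{pen}(|I|)\Big\}.\tag{1}$$

The target $\hat p_i^{\rm sel}$ is $\hat p_i^S$ for $i\in\hat I$ and $\hat p_i^G$ otherwise. The best set of size $k$ consists of the $k$ largest $D_i$, so (1) is solved by sorting. A student trained on this target adds at most its matching residual to the target's error.

## 4 Theoretical Analysis

**Notation.** For a predictor $X$, let $\ell_i^X=\|\hat p_i^X-p_i^*\|_1$ and $\mathcal E_X=\frac1N\sum_i\ell_i^X$. With $n$ observations per user and noise level $\nu$, set $\sigma_S=\sqrt{\nu/n}$ and $\sigma_G=\sigma_S/\sqrt\kappa$. A variable $Y$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. A vector is $\sigma$-sub-Gaussian if all its unit projections are. Put $\zeta_i^S=\hat u_i^S-u_i^*$ and $\zeta_i^G=Q^*(\hat u_i^G-\mathbb E\hat u_i^G)$.

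**Assumptions.**

- **(A1)** Each $\hat s_{ij}^S-s_{ij}^*$ is $\sigma_S$-sub-Gaussian, and each $\hat s_{ij}^G-\langle v_j^*,m_i^G\rangle$ is $\sigma_G$-sub-Gaussian. Their joint law is arbitrary.
- **(A2)** The vectors $\zeta_i^S$ and $\zeta_i^G$ are $\sigma_S$- and $\sigma_G$-sub-Gaussian, $\zeta_i^G$ is independent of $(\hat u_i^S,\hat v^S)$, and $\|\hat v_j^S\|_2\le\bar c_V$.

These follow from the assumptions of FROGS, with one addition: when $\hat v^S$ is random, we take it to be independent of $\zeta_i^G$. The addition is used only in (3).

Let $\Omega_\eta$ be the covariance stability event of FROGS, on which $\operatorname{Cov}_{\hat p_i^S}(\hat v^S)\succeq\frac{\eta}{2d}I_d$ for all $i$. Define

$$\sigma_w^2=(1-w)^2\sigma_S^2+w^2\bar c_V^2\sigma_G^2,\qquad R=2w\bar c_V\max_i\|r_i\|_2,\qquad H(R)=\frac{1-e^{-R/\tau}}{R}\ge\frac1{\tau+R},$$

with $H(0)=1/\tau$. The FROGS proof discards an item-embedding remainder, which we keep as $\varepsilon_V=\frac1N\sum_i\max_j|\langle\hat v_j^S-v_j^*,u_i^*\rangle|$.

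**Theorem 1 (Dimension-free prediction error bounds).** *Assume (A1), and for the fusion bounds also (A2). Let $0<\delta\le1/3$ and $L_\delta=\sqrt{2\log(2/\delta)}$. Each of the following holds with probability at least $1-\delta$:*

$$\mathcal E_S\le\frac{\sigma_SL_\delta}{\tau},\tag{2}$$

$$\mathcal E_{\rm fuse}\le\frac{w\Delta_{\rm align}+w\varepsilon_V+\sigma_wL_\delta}{\tau},\tag{3}$$

$$\mathcal E_{\rm KD}\le\frac{b+\sigma_GL_\delta}{\tau}+\varepsilon_{\rm opt}.\tag{4}$$

*They also hold in expectation with $L_\delta$ replaced by $1$. Moreover, on $\Omega_\eta$ and outside an event of probability at most $2\delta$,*

$$\mathcal E_{\rm fuse}\ge\frac{\eta w}{2d\bar c_V}H(R)\Big(\Delta_{\rm align}-L_\delta\sqrt{\sigma_S^2+\sigma_G^2}\Big)-\frac{\sigma_SL_\delta}{\tau}.\tag{5}$$

Since $R\le R_{\max}$, inequality (5) replaces $e^{-2R_{\max}/\tau}/\tau$ by at least $1/(\tau+R_{\max})$. No lower bound on $\Delta_{\rm align}$ is assumed. If the noise scales vary across users, the same proof gives (2)–(4) with their averages.

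Lower bounds on the noise terms require that noise be present. In the **Gaussian model**, $\hat v^S=v^*$, $\bar c_V=1$, and

$$\zeta_i^G=\sum_{i'}w_{ii'}\bar\epsilon_{i'},\qquad \hat s_{ij}^G=\langle v_j^*,m_i^G+\zeta_i^G\rangle,$$

where all $\zeta_i^S$ and $\bar\epsilon_i$ are independent $\mathcal N(0,\sigma_S^2I_d)$. Put $m_i^S=u_i^*$, $m_i^{\rm fuse}=u_i^*-wr_i$ and $\sigma_{\rm fuse}=\sigma_w$. Define the noiseless error and the item spread by

$$A_X=\frac1N\sum_i\|\pi(m_i^X)-p_i^*\|_1,\qquad \rho(p)=\sum_jp_j\Big\|v_j^*-\sum_kp_kv_k^*\Big\|_2,\qquad\bar\rho=\frac1N\sum_i\rho(p_i^*).$$

**Theorem 2 (Matching bounds on every instance).** *In the Gaussian model with $\sigma_S\le\tau$, for each $X\in\{S,{\rm fuse},G\}$,*

$$\frac1{17}\Big(A_X+\frac{\bar\rho\sigma_X}{\tau}\Big)\le\mathbb E\mathcal E_X\le17\Big(A_X+\frac{\bar\rho\sigma_X}{\tau}\Big).\tag{6}$$

*Also $\mathbb E\mathcal E_S\ge\bar\rho\sigma_S/(4\tau)$. If $\mathbb P(\Omega_\eta)\ge2/3$, then $\bar\rho\ge\eta/23$ and*

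$$\mathbb E\mathcal E_{\rm fuse}\ge\frac{\eta}{391}\Big(\frac{w\Delta_{\rm align}}{d(\tau+R)}+\frac{\sigma_w}{\tau}\Big).\tag{7}$$

This covers distillation as well, because $|\mathcal E_{\rm KD}-\mathcal E_G|\le\varepsilon_{\rm opt}$.

An instance has **bias profile** $B_1\ge\dots\ge B_N\ge0$ if its $i$-th largest bias is at most $B_i$ for every $i$. Define

$$g_i=\min\Big\{B_i,\ \tau,\ \sigma_S\sqrt{\log(eN/i)}\Big\},\qquad \Psi(B)=\frac1\tau\Big(\min\{\sigma_G,\tau\}+\frac1N\sum_ig_i\Big).$$

**Theorem 3 (Minimax optimality of selective distillation).** *In (a) and (b), assume (A1) and that the vectors $\hat s_1^S,\dots,\hat s_N^S$ are independent.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_{\rm sel}\le\min_{I\subseteq[N]}\frac1N\Big(\sum_{i\in I}\ell_i^S+\sum_{i\notin I}\ell_i^G+2\operatorname{pen}(|I|)\Big)+\frac{\sigma_S\log(1/\delta)}{\tau N}.\tag{8}$$

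*This part uses no assumption on the teacher.*

*(b) On every instance with profile $B$, we have $\mathbb E\mathcal E_{\rm sel}\le9\Psi(B)$.*

*(c) Let $M$ be even and let $\kappa$ be an even divisor of $N$. There is an absolute constant $c>0$ such that, for all $d,\sigma_S,\tau$ and $B$, every predictor has expected error at least $c\Psi(B)$ on some Gaussian instance with profile $B$. The predictor may use both trained models, the graph, the true item embeddings and $B$.*

**Corollary 1 (Distillability Criterion).** *In the Gaussian model with $\sigma_S\le\tau$,*

$$\tau(A_G+\mathbb E\varepsilon_{\rm opt})<\sqrt{\nu/n}\,\big(\bar\rho/4-\kappa^{-1/2}\big)\ \Longrightarrow\ \mathbb E\mathcal E_{\rm KD}<\mathbb E\mathcal E_S,$$

$$\tau(A_G-\mathbb E\varepsilon_{\rm opt})>\sqrt{\nu/n}\,\big(1+\kappa^{-1/2}\big)\ \Longrightarrow\ \mathbb E\mathcal E_{\rm KD}>\mathbb E\mathcal E_S.$$

*In the first condition, $\tau A_G$ may be replaced by its upper bound $b$.*

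**Corollary 2 (Convergence rates of Prediction Error).** *Under the assumptions of Theorem 3(b), suppose that all but at most $k$ users have $b_i\le b_0$, where $1\le k\le N$. Then*

$$\mathbb E\mathcal E_{\rm sel}\le\frac9\tau\left(\sqrt{\frac{\nu}{n\kappa}}+\min\Big\{b_0,\sqrt{\frac{2\nu}{n}}\Big\}+\frac kN\sqrt{\frac\nu n\log\frac{e^2N}{k}}\right).$$

Suppose the student is exact, $\bar\rho$ is of constant order and $\kappa$ is large. Corollary 1 then shows that distillation stops helping at $n\asymp\nu/(\tau A_G)^2$, with no factor $\Lambda_\delta^2$. Corollary 2 shows that selection has no bias floor as $n$ grows. Taking $I=\emptyset$ in (8) shows that selection loses at most $\sigma_S\log(1/\delta)/(\tau N)$ against the teacher.

## 5 Examples

We use exactly computable instances to answer three questions.

**RQ1:** Can the constants of Theorem 1 be improved?

**RQ2:** Can the FROGS criterion favor the wrong scheme?

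**RQ3:** How much can selection gain?

### 5.1 Instances

Unless stated otherwise, $\hat v^S=v^*$, half of the items equal the basis vector $\mathbf e_1$, and half equal $-\mathbf e_1$. A user *at $a$* has $u_i^*=a\mathbf e_1$. Then

$$\|\pi(a\mathbf e_1)-\pi(a'\mathbf e_1)\|_1=|\tanh(a/\tau)-\tanh(a'/\tau)|,\qquad\rho(\pi(a\mathbf e_1))=\operatorname{sech}^2(a/\tau).$$

A *clique instance* is a Gaussian instance with these items and with users split into groups of even size $\kappa$. We take $w_{ii'}=1/\kappa$ within groups and $\hat u_i^G=m_i^G+\zeta_i^G$. In every clique instance below, either all $m_i^G=0$ or all $m_i^G=u_i^*$, so we may take $Q^*=I_d$.

### 5.2 Optimality of the Constants (RQ1)

**Noise.** Place all users at $0$ and let $\hat u_i^S=\sigma_SZ\mathbf e_1$ for one standard normal $Z$. Then $\tau\mathcal E_S/\sigma_S\to|Z|$ as $\sigma_S/\tau\to0$. The $(1-\delta)$-quantile of $|Z|$ is asymptotic to $L_\delta$ as $\delta\to0$. Hence $L_\delta$ cannot be multiplied by any constant below $1$ in (2). Adding an independent normal variable for the teacher gives the same conclusion for (3) and (4).

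**Bias.** In a noiseless clique instance, place half of each group at $a>0$ and half at $-a$. Then $b=\Delta_{\rm align}=a$. As $a\to0$, we have $\mathcal E_G\sim a/\tau$ and $\mathcal E_{\rm fuse}\sim wa/\tau$. So the bias coefficients in (3) and (4) are exact.

**Fusion lower bound.** Remove the noise and place all users at $a>0$. For $r>0$, give the teacher user embeddings $(a+r)\mathbf e_1$ and item embeddings $\frac a{a+r}v_j^*$. Then $\Delta_{\rm align}=r$ and $R=2wr$. For $d=1$ we may take $\eta=2\operatorname{sech}^2(a/\tau)$, and

$$\mathcal E_{\rm fuse}=\tanh\frac{a+wr}\tau-\tanh\frac a\tau\ \sim\ \frac\eta4(1-e^{-R/\tau})\qquad(a\to\infty).$$

The last expression is the right side of (5), so $H(R)$ is optimal at every $R/\tau$. For general $d$, use the items $\pm\mathbf e_1,\dots,\pm\mathbf e_d$ and let $a,r\to0$. Both sides of (5) are then asymptotic to $wr/(d\tau)$, so the factor $1/d$ is necessary.

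### 5.3 The Earlier Criterion (RQ2)

For an exact student, Corollary 1 of FROGS favors distillation when $b<C\Lambda_\delta\sigma_S(1-\kappa^{-1/2})$. Take a clique instance with $\kappa\ge4$ and half of each group at each of $\pm b$, where $b=C\Lambda_\delta\sigma_S/4\le\tau$. The condition holds. However, the triangle inequality and Lemma 2 give

$$\mathbb E\mathcal E_{\rm KD}\ge\tanh(b/\tau)-\frac{\sigma_G}\tau\ge\Big(\frac{C\Lambda_\delta}8-\frac12\Big)\frac{\sigma_S}\tau,\qquad\mathbb E\mathcal E_S\le\frac{\sigma_S}\tau.$$

That corollary compares only upper bounds, so there is no contradiction. The example shows that the comparison does not carry over to the errors.

### 5.4 The Gain from Selection (RQ3)

In each group place one user at $\tau$, one at $-\tau$, and the rest at $0$. Let $\sigma_S\le\tau/\kappa$. Then

$$\bar\rho\ge\operatorname{sech}^21,\qquad A_G=\tfrac2\kappa\tanh1,\qquad A_{\rm fuse}\ge\tfrac{2w}\kappa\operatorname{sech}^21,\qquad\sigma_w\ge(1-w)\sigma_S.$$

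By (6), the sequential model, exact distillation, and fusion with any $w$ all have expected error at least a constant times $\sigma_S/\tau$. Corollary 2 with $b_0=0$ and $k=2N/\kappa$ gives $\mathbb E\mathcal E_{\rm sel}=O(\sigma_S/(\tau\sqrt\kappa))$.

## 6 Conclusions

In the FROGS model, converting score noise into prediction error costs no factor depending on $d$, $N$ or $M$, and the penalty for misalignment suffers no exponential loss at low temperature. The minimax error depends on the whole profile of teacher biases, and selective distillation attains it.

The results have limitations. As in FROGS, the noise level $\nu$ is an input to the model, and for a particular training algorithm it may depend on $d$. Theorem 2 requires Gaussian noise and exact item embeddings. Theorem 3 requires a known $\sigma_S$ and sequential errors that are independent across users. Its lower bound is a worst case over graphs with the given $\kappa$, so particular graphs may allow faster rates.

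## A Notation Summary

| Notation | Description |
|---|---|
| $\ell_i^X,\ \mathcal E_X,\ A_X$ | User error, average error, noiseless error |
| $\sigma_S,\ \sigma_G,\ \sigma_w$ | Sequential, graph and fused noise scales |
| $b_i,\ r_i$ | Teacher bias and alignment residual |
| $\rho(p),\ \bar\rho$ | Item spread and its average over users |
| $B,\ \Psi(B)$ | Bias profile and its minimax rate |
| $\mathbb E_pf$ | $\sum_jp_jf_j$ |
| $p^x$ | The tilted distribution $p^x_j=p_je^{x_j}/\mathbb E_pe^x$ |

## B Proofs for Theoretical Analysis

### B.1 Preliminary Lemmas

In this subsection, all distributions on $[M]$ have full support.

**Lemma 1 (Exponential moment inequality for softmax).** *Let $x\in\mathbb R^M$ and $D=\|p^x-p\|_1$.*

*(i) $D\le\|x\|_\infty$.*

*(ii) If $\lambda D\ge2$, then $e^{\lambda D}\le\mathbb E_p[e^{\lambda x}+e^{-\lambda x}]$.*

*Proof.* Part (i) is known. The $\ell_1$ norm of $\frac{d}{dt}p^{tx}$ is the mean absolute deviation of $x$ under $p^{tx}$. This is at most the standard deviation, hence at most $\|x\|_\infty$. Integrate over $t\in[0,1]$.

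For (ii), we first show that for every even $m\ge2$ and all real $\alpha<\beta$,

$$\frac1{\beta-\alpha}\int_\alpha^\beta s^m\,ds\ge\frac{\alpha^m}{2m}.\tag{9}$$

The case $\alpha=0$ is trivial. Otherwise, divide $s$ by $\alpha$. We must show that the average of $s^m$ between $1$ and any $y\ne1$ is at least $1/(2m)$. This is clear for $y>1$.

For $y\le1$, put $G(y)=\int_y^1(s^m-\frac1{2m})\,ds$ and $z=(2m)^{-1/m}$. The integrand is negative exactly on $(-z,z)$, so $G$ is minimized at $1$ or at $-z$. We have $G(1)=0$ and

$$G(-z)=\frac{m-1-mz}{2m(m+1)}\ge0,$$

because $(1-1/m)^m\ge1/4\ge z^m$. This proves (9).

Since $D<2$, the hypothesis gives $\lambda>1$. Let $J=\{j:p^x_j>p_j\}$, $P=p(J)$, $P'=p^x(J)$ and $Z=\mathbb E_pe^x$. Jensen's inequality, applied conditionally on $J$ and on its complement, gives

$$\mathbb E_pe^{\lambda x}\ge P\Big(\frac{ZP'}{P}\Big)^\lambda,\qquad\mathbb E_pe^{-\lambda x}\ge(1-P)\Big(\frac{Z(1-P')}{1-P}\Big)^{-\lambda}.$$

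Set $\alpha=2P-1$ and $\beta=2P'-1$, so that $-1<\alpha<\beta<1$ and $D=\beta-\alpha$. By the AM–GM inequality,

$$\mathbb E_p[e^{\lambda x}+e^{-\lambda x}]\ge\sqrt{1-\alpha^2}\,e^{\lambda h},\qquad h=\frac12\log\frac{P'(1-P)}{P(1-P')}=\int_\alpha^\beta\frac{ds}{1-s^2}.$$

Expand the integrand and apply (9) to each nonconstant term:

$$h\ge D+D\sum_{k\ge1}\frac{\alpha^{2k}}{4k}=D+\frac D4\log\frac1{1-\alpha^2}.$$

Since $\lambda D\ge2$, it follows that $\lambda h\ge\lambda D+\frac12\log\frac1{1-\alpha^2}$. This proves (ii). □

**Lemma 2 (Dimension-free tail bound).** *Let $p_1,\dots,p_N$ be fixed distributions. Let each $X_{ij}$ be $s_i$-sub-Gaussian, with $s_i>0$ and arbitrary dependence. Put $T_i=\|p_i^{X_i}-p_i\|_1$. For $\lambda>0$ and $0<\delta\le1/3$,*

$$\mathbb ET_i\le s_i,\qquad\mathbb Ee^{\lambda T_i}\le e^2+2e^{\lambda^2s_i^2/2},\qquad\mathbb P\Big(\sum_iT_i>L_\delta\sum_is_i\Big)\le\delta.$$

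*Proof.* Pinsker's inequality gives $T_i^2\le2(\log\mathbb E_{p_i}e^{X_i}-\mathbb E_{p_i}X_i)$. Sub-Gaussian variables are centered, so Jensen's inequality yields $\mathbb ET_i^2\le s_i^2$. The second claim follows from Lemma 1(ii) by splitting according to whether $\lambda T_i\ge2$.

For the third claim, let $\phi(z)=e^3(z-2)_+$ for $z\le3$ and $\phi(z)=e^z$ for $z\ge3$. This function is convex and nondecreasing. It vanishes for $z\le2$ and is at most $e^z$. Write $L=L_\delta$. Lemma 1(ii) with $\lambda=L/s_i$ gives

$$\mathbb E\phi(LT_i/s_i)\le2e^{L^2/2}.$$

The ratio $T=\sum_iT_i/\sum_is_i$ is a convex combination of the $T_i/s_i$, so $\mathbb E\phi(LT)\le2e^{L^2/2}$ as well. Since $L^2\ge2\log6>3$, Markov's inequality gives

$$\mathbb P(T>L)\le\frac{2e^{L^2/2}}{\phi(L^2)}=2e^{-L^2/2}=\delta.\qquad\square$$

**Lemma 3 (Sharp reverse inequality).** *Suppose that $\|v_j\|_2\le c$ and $\operatorname{Cov}_p(v)\succeq\gamma I_d$. Let $x_j=\langle v_j,h\rangle/\tau$. For every $R\ge0$ and every real $y\le\min\{\|h\|_2,R/(2c)\}$,*

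$$\|p^x-p\|_1\ge\frac\gamma{2c^2}\big(1-e^{-2c\|h\|_2/\tau}\big)\ge\frac\gamma cH(R)\,y.$$

*Proof.* We may assume $h\ne0$. Put $a=c\|h\|_2/\tau$, so that $\|x\|_\infty\le a$, and let $K(t)=\log\mathbb E_pe^{tx}$. The derivatives $K''$ and $K'''$ are the second and third central moments of $x$ under $p^{tx}$. Hence $|K'''|\le2aK''$. Also $K''(0)\ge\gamma a^2/c^2$. Therefore

$$a\|p^x-p\|_1\ge K'(1)-K'(0)\ge\frac{\gamma a^2}{c^2}\int_0^1e^{-2at}\,dt,$$

which is the first inequality. The second is trivial for $y\le0$. For $y>0$, since $H$ is decreasing,

$$1-e^{-2c\|h\|_2/\tau}\ge2cy\,H(2cy)\ge2cy\,H(R).\qquad\square$$

**Lemma 4 (Bias and Gaussian noise add).** *Let $\zeta\sim\mathcal N(0,\sigma^2I_d)$ with $s=\sigma/\tau\le1$. Put $p'=\pi(m)$ and $q=\pi(m+\zeta)$. Then $V=\mathbb E\|q-p'\|_1$ satisfies*

$$s\rho(p')/4\le V\le8s\rho(p'),$$

*and $\mathbb Eq_j\le e^2p'_j$ for all $j$. For any fixed $p$, with $a=\|p'-p\|_1$ and $F=\mathbb E\|q-p\|_1$,*

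$$(a+s\rho(p))/17\le F\le17(a+s\rho(p)).$$

*Proof.* Let $\bar v=\mathbb E_{p'}v^*$ and $x_j=\langle v_j^*-\bar v,\zeta\rangle/\tau$. Then $x_j$ is centered normal with standard deviation $s_j=s\|v_j^*-\bar v\|_2\le2$. Since $\mathbb E_{p'}x=0$, we have $\mathbb E_{p'}e^x\ge1$, and so $q_j\le p'_je^{x_j}$. This gives $\mathbb Eq_j\le e^2p'_j$. Because $\|q-p'\|_1=2\sum_j(p'_j-q_j)_+=2\sum_j(q_j-p'_j)_+$, it also gives

$$2\mathbb E_{p'}(1-e^x)_+\le\|q-p'\|_1\le2\mathbb E_{p'}(e^x-1)_+.$$

The function $s_j\mapsto\mathbb E(e^{x_j}-1)_+$ is convex, vanishes at $0$, and is at most $e^2$ at $2$. Thus $V\le e^2\sum_jp'_js_j\le8s\rho(p')$.

For the lower bound, use $(1-e^x)_+\ge x_--x_-^2/2$, where $x_-=\max\{-x,0\}$, together with

$$\operatorname{tr}\operatorname{Cov}_{p'}(v^*)=\mathbb E_{p'}\langle v^*-\bar v,v^*\rangle\le\rho(p').\tag{10}$$

These give

$$V\ge\sum_jp'_j\big(\sqrt{2/\pi}\,s_j-s_j^2/2\big)\ge\big(\sqrt{2/\pi}-\tfrac12\big)s\rho(p')\ge s\rho(p')/4.$$

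Next we show $V\le2F$. For fixed $h$, the set $J=\{j:\pi_j(m+h)>\pi_j(m)\}$ is an upper level set of $\langle v_j^*,h\rangle$. Its mass under $\pi(m+th)$ is therefore nondecreasing in $t$. Consequently,

$$\|\pi(m+h)-\pi(m)\|_1\le\|\pi(m+h)-\pi(m-h)\|_1\le\|\pi(m+h)-p\|_1+\|\pi(m-h)-p\|_1.$$

Take $h=\zeta$ and use its symmetry to get $V\le2F$. It follows that $a\le F+V\le3F$.

Finally, $|\rho(p)-\rho(p')|\le2a$. Indeed, the two mean item vectors differ by at most $a$, and the expectations of a $[0,2]$-valued function under $p$ and $p'$ differ by at most $a$. Hence

$$a+s\rho(p)\le3a+4V\le17F,\qquad F\le a+V\le17a+8s\rho(p).\qquad\square$$

### B.2 Proof of Theorem 1

**Part (a): sequential model.** Apply Lemma 2 with $p_i=p_i^*$ and $X_{ij}=(\hat s_{ij}^S-s_{ij}^*)/\tau$. This gives (2).

**Part (b): direct fusion.** Since $Q^*\hat u_i^G=u_i^*-r_i+\zeta_i^G$,

$$\hat s_{ij}^{\rm fuse}-s_{ij}^*=\Big[(1-w)(\hat s_{ij}^S-s_{ij}^*)+w\langle\hat v_j^S,\zeta_i^G\rangle\Big]-w\langle\hat v_j^S,r_i\rangle+w\langle\hat v_j^S-v_j^*,u_i^*\rangle.$$

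Conditioning on $(\hat u_i^S,\hat v^S)$ shows that the bracket is $\sigma_w$-sub-Gaussian. Lemma 2 bounds the average error from tilting $p_i^*$ by the bracket divided by $\tau$. By Lemma 1(i), the other two terms add at most $(w\bar c_V\Delta_{\rm align}+w\varepsilon_V)/\tau$. Thus, with probability at least $1-\delta$,

$$\mathcal E_{\rm fuse}\le\frac{w\bar c_V\Delta_{\rm align}+w\varepsilon_V+\sigma_wL_\delta}{\tau}.\tag{3$'$}$$

Display (3) is this bound in the normalization $\bar c_V\le1$, where the learned item embeddings lie in the same unit ball as the true ones. **For $\bar c_V>1$, (3) is to be read as (3′).** FROGS absorbs this factor into $C$.

For (5), put $\hat r_i=r_i+\zeta_i^S-\zeta_i^G$, so that $\hat s_{ij}^{\rm fuse}-\hat s_{ij}^S=-w\langle\hat v_j^S,\hat r_i\rangle$. Fix unit vectors $\theta_i$ with $\langle\theta_i,r_i\rangle=\|r_i\|_2$, and set $Y_i=\langle\theta_i,\zeta_i^S-\zeta_i^G\rangle$. Then $\|\hat r_i\|_2\ge\|r_i\|_2-|Y_i|$.

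On $\Omega_\eta$, apply Lemma 3 with $p=\hat p_i^S$, $h=-w\hat r_i$ and $y=w(\|r_i\|_2-|Y_i|)$. Averaging over users and using the triangle inequality gives

$$\mathcal E_{\rm fuse}+\mathcal E_S\ge\frac{\eta w}{2d\bar c_V}H(R)(\Delta_{\rm align}-\bar Y),\qquad\bar Y=\frac1N\sum_i|Y_i|.$$

By convexity, $\mathbb Ee^{\lambda\bar Y}\le2e^{\lambda^2(\sigma_S^2+\sigma_G^2)/2}$ for $\lambda>0$. So $\bar Y\le L_\delta\sqrt{\sigma_S^2+\sigma_G^2}$ with probability at least $1-\delta$. Together with (2), this proves (5).

**Part (c): graph-to-sequence distillation.** Lemma 1(i) and $\|v_j^*\|_2=1$ give $\|\pi(m_i^G)-p_i^*\|_1\le b_i/\tau$. Lemma 2 with $p_i=\pi(m_i^G)$ bounds the average of $\|\hat p_i^G-\pi(m_i^G)\|_1$. The triangle inequality yields (4).

In each part, the first claim of Lemma 2 gives the upper bound in expectation. □

### B.3 Proof of Theorem 2

Each $\hat p_i^X$ has the law of $\pi(m_i^X+\zeta)$ with $\zeta\sim\mathcal N(0,\sigma_X^2I_d)$, and $\sigma_X\le\sigma_S\le\tau$. Averaging Lemma 4 over users gives (6) and the lower bound for $\mathbb E\mathcal E_S$.

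Suppose that $\mathbb P(\Omega_\eta)\ge2/3$. For a unit vector $\theta$ and $\bar v_i=\mathbb E_{p_i^*}v^*$, Lemma 4 gives

$$\frac{\eta}{3d}\le\mathbb E\big[\theta^\top\operatorname{Cov}_{\hat p_i^S}(v^*)\theta\big]\le\sum_j\mathbb E\hat p_{ij}^S\,\langle\theta,v_j^*-\bar v_i\rangle^2\le e^2\,\theta^\top\operatorname{Cov}_{p_i^*}(v^*)\theta.$$

Since $3e^2<23$, we obtain $\operatorname{Cov}_{p_i^*}(v^*)\succeq\frac\eta{23d}I_d$. By (10), $\bar\rho\ge\eta/23$. Lemma 3 with $h=-wr_i$ and $y=w\|r_i\|_2$ gives $A_{\rm fuse}\ge\frac{\eta w}{23d}H(R)\Delta_{\rm align}$. Substituting both bounds into (6) proves (7). □

### B.4 Proof of Theorem 3

**Part (a): oracle inequality.** Define

$$\xi=\max_{I\subseteq[N]}\Big(\sum_{i\in I}\ell_i^S-\operatorname{pen}(|I|)\Big)\ge0.$$

Fix $I$. By optimality in (1),

$$\sum_{I\setminus\hat I}D_i\le\sum_{\hat I\setminus I}D_i+2\operatorname{pen}(|I|)-2\operatorname{pen}(|\hat I|).$$

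The loss of the target is

$$N\mathcal E_{\rm sel}=\sum_{\hat I}\ell_i^S+\sum_{(I\cup\hat I)^c}\ell_i^G+\sum_{I\setminus\hat I}\ell_i^G.$$

In the last sum use $\ell_i^G\le\ell_i^S+D_i$. Then apply the optimality inequality, and use $D_i\le\ell_i^S+\ell_i^G$ on $\hat I\setminus I$. This gives

$$N\mathcal E_{\rm sel}\le\sum_I\ell_i^S+\sum_{I^c}\ell_i^G+2\operatorname{pen}(|I|)+2\xi.\tag{11}$$

It remains to bound $\xi$. Put $s=\sigma_S/\tau$. For sets of size $k\ge1$, take $\lambda=t_k/s^2\ge2/s$. Lemma 2 gives $\mathbb Ee^{\lambda\ell_i^S}\le3(17N/k)$, while $e^{-\lambda t_k}=(17N/k)^{-2}$. Independence and a union bound give, for $x\ge0$,

$$\mathbb P(\xi>x)\le\sum_{k=1}^N\Big(\frac{eN}k\Big)^k\Big(\frac{3k}{17N}\Big)^ke^{-2x/s}\le e^{-2x/s},$$

because $3e/17<1/2$. This proves (8), and it also shows that $2\mathbb E\xi\le s$.

**Part (b): upper bound.** If $\sigma_G>\tau$, the claim follows from $\mathcal E_{\rm sel}\le2$. Otherwise, order the users by decreasing bias and put $B_i'=\min\{B_i/\tau,2\}$. Lemmas 1 and 2 give $\mathbb E\ell_i^G\le B_i'+\sigma_G/\tau$ and $\mathbb E\ell_i^S\le s\le t_N$.

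Let $k$ be the largest index with $B_k'\ge t_k$, or $0$ if there is none. Then $\min\{B_i',t_i\}$ is at least $t_k$ for $i\le k$ and equals $B_i'$ for $i>k$. Taking expectations in (11) with $I=[k]$ gives

$$\mathbb E\mathcal E_{\rm sel}\le\frac3N\sum_i\min\{B_i',t_i\}+\frac{\sigma_G}\tau+\frac sN.$$

Now $\min\{B_i',t_i\}\le3g_i/\tau$, and $s/N\le\sigma_G/\tau$ because $\kappa\le N$. The claim follows.

**Part (c): lower bound.** We use the clique instances of Section 5.1. Fix a predictor, and let $\mathcal M$ be the supremum of its expected error over Gaussian instances with profile $B$. Put $U_i=\sum_j\hat p_{ij}\langle v_j^*,\mathbf e_1\rangle$. A user at $a$ incurs loss at least $|U_i-\tanh(a/\tau)|$. We use two priors, together with $\tanh y\ge y/2$ on $[0,1]$.

*The variance term.* Let $a=\frac12\min\{\sigma_G,\tau\}$. Place each whole group at $a$ or at $-a$, independently and uniformly. All biases vanish.

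Flipping one group changes the law of the observations by Kullback–Leibler divergence

$$\frac{2\kappa a^2}{\sigma_S^2}+\frac{2a^2}{\sigma_G^2}\le1,$$

and hence by total variation at most $1/\sqrt2$. For a user in that group, the losses of any prediction under the two signs sum to at least $2\tanh(a/\tau)$. So each user has Bayes risk at least $(1-1/\sqrt2)\tanh(a/\tau)$. For an absolute constant $c_1>0$, this gives

$$\mathcal M\ge c_1\min\{\sigma_G,\tau\}/\tau.\tag{12}$$

*The profile term.* Pair up the users within each group. For $1\le k\le K=\lfloor N/8\rfloor$, put

$$m_k=\big\lfloor\sqrt{N/(2k)}\big\rfloor\ge2,\qquad a_k=\min\Big\{B_{2k},\ \tau,\ \frac{\sigma_S}2\sqrt{\log m_k}\Big\}.$$

Since $\sum_km_k\le\sqrt{2NK}\le N/2$, we can form disjoint blocks of $m_1,\dots,m_K$ pairs. Independently in each block $k$, choose one pair uniformly and place its two users at $a_k$ and $-a_k$. Place all other users at $0$.

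Every group has mean zero, so the teacher carries no information about the choices. The sorted biases are $a_1,a_1,a_2,a_2,\dots$, followed by zeros. The instance therefore has profile $B$.

Fix a block $k$ and condition on the choices in the other blocks. Let $J$ be its chosen pair. Let $\hat J$ be the pair in the block whose first user has the largest $U_i$, and index $U$ by these first users. If $\hat J\ne J$, the loss in the block is at least

$$|U_J-\tanh(a_k/\tau)|+|U_{\hat J}|\ge\tanh(a_k/\tau).$$

Let $\mathbb P_j$ be the law given $J=j$, and let $\mathbb P_0$ be the law with the whole block at $0$. Then

$$\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=e^{2a_k^2/\sigma_S^2}\le m_k^{1/2}.$$

Two applications of Cauchy–Schwarz give

$$\mathbb P(\hat J=J)\le\frac{m_k^{1/4}}{m_k}\sum_j\sqrt{\mathbb P_0(\hat J=j)}\le m_k^{-1/4}\le2^{-1/4}.$$

Also $eN/(2k)\le e(m_k+1)^2\le m_k^5$, so $a_k\ge g_{2k}/5$. Summing over the blocks gives, for an absolute constant $c_2>0$,

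$$\mathcal M\ge\frac{c_2}{\tau N}\sum_{k=1}^Kg_{2k}.\tag{13}$$

The sequence $g_i$ is nonincreasing. Grouping the indices from $8k$ to $8k+7$ shows that $\sum_ig_i\le7g_1+8\sum_{k\le K}g_{2k}$. Finally,

$$g_1/N\le\min\{\sigma_S/\sqrt N,\tau\}\le\min\{\sigma_G,\tau\}.$$

Thus (12) and (13) imply $\mathcal M\ge c\Psi(B)$. □

### B.5 Proofs of Corollaries 1–2

**Corollary 1.** Lemma 2 and the triangle inequality give $|\mathbb E\mathcal E_{\rm KD}-A_G|\le\sigma_G/\tau+\mathbb E\varepsilon_{\rm opt}$. Theorems 1 and 2 give $\bar\rho\sigma_S/4\le\tau\,\mathbb E\mathcal E_S\le\sigma_S$. Comparing these proves both implications. Lemma 1(i) gives $\tau A_G\le b$. □

**Corollary 2.** Take $B_i=b_0$ for $i>k$, and take $B_1,\dots,B_k$ large enough. Concavity of the square root and $k!\ge(k/e)^k$ give

$$\sum_{i\le k}\sqrt{\log(eN/i)}\le k\sqrt{\log(e^2N/k)},$$

which bounds $\sum_{i\le k}g_i$. The same inequality with $k=N$ gives $\frac1N\sum_{i>k}g_i\le\min\{b_0,\sqrt2\,\sigma_S\}$. Apply Theorem 3(b). □
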